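# Asymptotically optimal sparse approximate inverse smoothers for Galerkin multigrid on Laplacian linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order in the stencil radius $k$, the best multigrid convergence factor that a sparse approximate inverse (SPAI) smoother can deliver. The setting is the $(2d+1)$-point discretization of $-\nabla\cdot(a\nabla u)$ on the unit cube, $d\ge2$, with a positive $C^2$ coefficient, $d$-linear interpolation, Galerkin coarse operators and symmetric cycles. As the mesh is refined, no smoother of radius $k$ gives a factor below $(d-1)/(d(2k+3)^2)$. The same bound holds for the worst-case energy reduction of nonlinear local post-smoothers. As $k\to\infty$, an explicit smoother derived from the wave equation gives the V-cycle factor $(1+o(1))(d-1)/(4dk^2)$ for any number of levels; for variable $a$ the coarsest grid must be sufficiently fine. On periodic grids we find the optimal two-grid constant for a general class of symmetric second-order stencils. For the Laplacian on such grids, constant stencils asymptotically lose a factor $d/(d-1)$, and polynomial smoothers lose at least $d^2/(d-1)$.

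**Key words.** multigrid, sparse approximate inverse, V-cycle, convergence factor, local Fourier analysis, Bernstein inequality

**AMS subject classifications.** 65N55, 65F10, 41A17

## 1. Introduction

The discrete Laplacian is the basic test for a multigrid method, and on a parallel computer one wants to smooth it using nearby data only. We consider
$$-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega=(0,1)^d,\qquad u=g\ \text{ on }\partial\Omega,$$
where $d\ge2$ and $a\in C^2(\overline\Omega)$ is positive. The case $a=1$ is the Poisson equation. Label the points of a grid of size $h=2^{-L}$ by integer vectors. Central differences give the system $A_hu_h=b_h$, with
$$(A_hu)(x)=h^{-2}\sum_{|y-x|_1=1}a\big(h\tfrac{x+y}{2}\big)\,\big(u(x)-u(y)\big).\tag{1.1}$$

A SPAI smoother is an update $u\leftarrow u+M(b_h-A_hu)$ with a sparse real matrix $M$. It has *radius* $k$ if $M_{xy}=0$ whenever $|x-y|_\infty>k$. We impose no other structure. Any fixed number of Jacobi, Chebyshev, multicolor Gauss–Seidel or bounded-patch additive Schwarz steps has finite radius. Lexicographic Gauss–Seidel and line relaxation do not.

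SPAI smoothers were developed in [23, 6, 4], and a related Vanka stencil was analyzed in [11]. Our starting point is the paper of He, Liu and Wang [12]. Using local Fourier analysis (LFA), they found the symmetric 9-point (2D) and 7-point (3D) stencils with the smallest smoothing factor, and they asked for an extension to variable coefficients. Their Table 1 also shows the limits of the smoothing factor. Two steps of their 9-point smoother have smoothing factor $0.16^2\approx0.026$, but two-grid factor $0.070$. This raises the question studied here: how small can the *convergence factor itself* be made by choosing the entries of $M$?

Existing answers concern particular families. For polynomial smoothers [1] of degree $n$, Lottes [16] proved the two-grid bound $C/(2n+1)^2$ and the V-cycle bound $C/(C+\frac43n(n+1))$, where $C$ is an approximation constant; see also [8]. Other local smoothers have been obtained by numerical optimization [14, 21] and by training neural networks [13, 18]. Limitations due to locality are known for single-level solvers [9] and for Schwarz smoothing of anisotropic problems [15]. The converse problem, finding the best coarse space for a given smoother, is solved in [5]. We know of no earlier sharp bound over all smoothers of a given radius.

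For (1.1), with $d$-linear interpolation, Galerkin coarse operators and symmetric cycles, we prove that the optimal mesh-independent factor is
$$\frac{d-1}{4d\,k^2}\,(1+o(1)),\qquad k\to\infty .$$
This is $1/(8k^2)$ in 2D and $1/(6k^2)$ in 3D. The value is the same for the two-grid cycle and the V-cycle, provided that for variable $a$ the coarsest grid is fine enough. The smoother that attains it has entries depending on the parity of the grid point. Our lower bound is explicit for every $k$. Our upper bound is asymptotic, and we make no claim about the performance of the construction for small $k$.

Section 2 recalls the tools. Section 3 states the results and constructs the smoother. Section 4 compares it with known smoothers, and Section 5 concludes. The longer proofs are in Appendices A and B.

## 2. A brief review of multigrid cycles and LFA

Let $P$ be the interpolation, $A_{2h}=P^TA_hP$, and $\|u\|_A^2=\langle Au,u\rangle$. We omit the level index when possible. The operator $\Pi=I-PA_{2h}^{-1}P^TA$ is the $A$-orthogonal projection onto $\{e:P^TAe=0\}$. Thus $\|\Pi u\|_A$ is the energy distance from $u$ to the range of $P$.

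A *symmetric cycle* pre-smooths with $G=I-MA$ and post-smooths with the $A$-adjoint $G^*=I-M^TA$. Its error operator is zero on the coarsest grid, and on the other grids it is
$$E_h=G^*\big(I-P(I-E_{2h}^{\,j})A_{2h}^{-1}P^TA\big)G .$$
Here $j=1$ gives the V-cycle, $j=2$ the W-cycle, and $E_{2h}=0$ the two-grid cycle. The convergence factor is the spectral radius $\varrho(E_h)$.

A Borel map $\Phi$ of grid functions has radius $k$ if $\Phi(r)(x)$ depends only on the values $r(y)$ with $|y-x|_\infty\le k$. Put
$$\sigma(\Phi)=\sup\Big\{\frac{\|e-\Phi(Ae)\|_A^2}{\|e\|_A^2}:\ e\ne0,\ P^TAe=0\Big\}.$$
These errors have zero restricted residual, so coarse-grid correction leaves them unchanged. Hence $\sigma(\Phi)$ bounds from below the worst-case energy ratio of a coarse-grid correction followed by the smoothing step $u\leftarrow u+\Phi(b-Au)$.

The next lemma is a form of McCormick's V-cycle argument [17]. For $\gamma>0$ define
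$$\mathcal F_M(u)=\|Gu\|_A^2+\gamma^{-1}\|\Pi Gu\|_A^2-\|u\|_A^2 .$$

**Lemma 2.1.** *(a) We have $\varrho(E_h)\ge\|\Pi G\|_A^2=\sigma(M^T)$, with equality for the two-grid cycle.*

*(b) Suppose that $\mathcal F_M(u)\le\varepsilon_\ell\|u\|_A^2$, with $\varepsilon_\ell\ge0$, on each level $\ell$ except the coarsest. If $\gamma\prod_\ell(1+\varepsilon_\ell)\le1$, then $\varrho(E_h)\le\gamma\prod_\ell(1+\varepsilon_\ell)$.*

*Proof.* Write $Gu=\Pi Gu+Pv$. Then
$$\langle E_hu,u\rangle_A=\|\Pi Gu\|_A^2+\langle E_{2h}^{\,j}v,v\rangle_{A_{2h}} .$$
By induction, $E_h$ is $A$-self-adjoint and nonnegative. Since $\|\Pi G\|_A=\|G^*\Pi\|_A$, part (a) follows. If $\varrho(E_{2h})\le\rho$ with $\gamma\le\rho\le1$, the right side is at most $\|\Pi Gu\|_A^2+\rho\|Gu\|_A^2\le\rho(1+\varepsilon_\ell)\|u\|_A^2$. Induction gives (b). ∎

For LFA [24] we allow a coarsening ratio $m\ge2$ and use the periodic grids $(\mathbb Z/N\mathbb Z)^d$ with $m\mid N$. Errors are taken modulo constants, and the modes $\varphi_\theta(x)=e^{i\theta\cdot x}$ have norm one. The *LFA factor* of a symmetric cycle is the supremum of its convergence factors over these grids. The low frequencies are $T^L=[-\pi/m,\pi/m)^d$, and the harmonic shifts form the group $\Gamma=\frac{2\pi}m\mathbb Z^d/2\pi\mathbb Z^d$. We make two assumptions.

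**(H1)** $A$ has a finite, real, even stencil. Its symbol $\lambda$ is positive off $2\pi\mathbb Z^d$, and $\lambda(\theta)=\theta^TK\theta+O(|\theta|^4)$ with $K$ positive definite.

**(H2)** $P$ has a finite, real, even stencil and reproduces linear functions. Precisely, its normalized symbol $p$ satisfies $p(0)=1$ and $p(\alpha+\theta)=q_\alpha(\theta)+O(|\theta|^3)$ for $\alpha\in\Gamma\setminus\{0\}$, where the $q_\alpha$ are quadratic forms.

The normalization is such that
$$P\varphi_{m\theta}=\sum_{\alpha\in\Gamma}p(\theta+\alpha)\varphi_{\theta+\alpha},\qquad P^T\varphi_\theta=m^dp(\theta)\varphi_{m\theta}.$$
We call $M$ *periodic* if it commutes with translations by $m\mathbb Z^d$. Then
$$M\varphi_\theta=\sum_{\alpha\in\Gamma}\mu_\alpha(\theta)\varphi_{\theta+\alpha},\tag{2.1}$$
where the $\mu_\alpha$ are trigonometric polynomials whose frequencies lie in the stencil of $M$. A *constant stencil* has $\mu_\alpha=0$ for all $\alpha\ne0$.

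Our model has $m=2$ and $p(\theta)=\prod_i\cos^2(\theta_i/2)$. Let $A^{(\tau)}$ have the symbol
$$\lambda_\tau=\sum_i\delta_i\prod_{j\ne i}(1-\tau\delta_j),\qquad\delta_i=2-2\cos\theta_i,\qquad0\le\tau\le\tfrac16 .$$
Thus $A^{(0)}$ is the $(2d+1)$-point Laplacian, and $3^{1-d}\lambda_0\le\lambda_\tau\le\lambda_0$.

The 1D stencil $D=[-1\ \ 2\ {-1}]$ satisfies $P^TDP=D/2$ and $P^TP=2I-D/4$, with periodic or Dirichlet conditions. Hence
$$P^TA^{(\tau)}P=2^{d-2}A^{(1/8+\tau/4)} .\tag{2.2}$$
So for $a=1$ every level matrix is a multiple of some $A^{(\tau)}$.

Finally, we use Bernstein's inequality [3]: if $F$ is entire of exponential type at most $n$ and bounded on $\mathbb R$, then $\sup_{\mathbb R}|F'|\le n\sup_{\mathbb R}|F|$. Applying it twice to $F-\rho/2$ gives
$$0\le F\le\rho\ \text{ on }\mathbb R\quad\Longrightarrow\quad|F''(0)|\le n^2\rho/2 .\tag{2.3}$$

## 3. New optimal SPAI smoothers

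### 3.1. Dirichlet case

**Theorem 3.1.** *Consider (1.1) with $d\ge2$, a positive $a\in C^2(\overline\Omega)$, coarsening by two, $d$-linear interpolation and Galerkin coarse operators. Let $E_h$ be the symmetric two-grid, V- or W-cycle.*

*(i) For every $k\ge0$ and all smoothers of radius $k$, which may depend on $h$ and on the level,*
$$\liminf_{h\to0}\varrho(E_h)\ge\frac{d-1}{d\,(2k+3)^2}.$$
*The same lower bound holds for $\liminf_{h\to0}\sigma(\Phi_h)$, for all Borel maps $\Phi_h$ of radius $k$.*

*(ii) There are $k_0$ and $C$, depending only on $d$, such that for $k\ge k_0$ explicit SPAI smoothers of radius $k$ give*
$$\varrho(E_h)\le\frac{d-1}{4d\,k^2}\Big(1+\frac{C\log k}{\sqrt k}\Big)$$
*for any number of levels. For constant $a$ the coarsest grid is arbitrary. For variable $a$ its mesh size must be at most some $h_*(k,a)>0$.*

*Proof.* Part (i) is proved in Appendix A and part (ii) in Appendix B. ∎

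The smoothers in (ii) use only the Euclidean ball of radius $k$, whereas (i) allows the whole box. The corners of the box therefore give no gain at leading order.

### 3.2. General stencils

The constant in Theorem 3.1 has a geometric meaning. Under (H1) and (H2), define
$$w(\xi)=\Big(\sqrt{\lambda(\alpha)}\;q_\alpha(\xi)\Big)_{\alpha\ne0}\in\mathbb R^{m^d-1},\qquad\xi^TK\xi=1 .$$
This vector records the oscillatory error made in interpolating a long wave of direction $\xi$. Put
$$\kappa=\min_{w^*}\max_\xi|w(\xi)-w^*|^2,\qquad\kappa_0=\max_\xi|w(\xi)|^2 .$$
Thus $\kappa$ is the squared radius of the smallest ball containing all the $w(\xi)$. Let $|x|_K=(x^TK^{-1}x)^{1/2}$.

**Theorem 3.2.** *Assume (H1), (H2) and $\kappa>0$. Let $\rho(k)$ be the infimum of the LFA factor of the symmetric Galerkin two-grid cycle over periodic smoothers with stencil in $\{|x|_K\le k\}$. Let $\rho_0(k)$ be the infimum over constant stencils in the same set. Then, as $k\to\infty$,*
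$$\rho(k)=\frac{\kappa}{k^2}\Big(1+O\Big(\frac{\log k}{\sqrt k}\Big)\Big),\qquad\rho_0(k)=\frac{\kappa_0}{k^2}\Big(1+O\Big(\frac{\log k}{\sqrt k}\Big)\Big).$$
*If the stencil of $P^TAP$ is a positive multiple of that of $A$, the formula for $\rho(k)$ also holds for the V-cycle, uniformly in the number of levels.*

*Proof.* The lower bounds are proved in Appendix A and the upper bounds in Appendix B. ∎

For $A^{(\tau)}$ we have $K=I$, and only the shifts $\alpha=\pi\mathbf e_i$ contribute. They have $\lambda(\alpha)=4$ and $q_\alpha(\xi)=\xi_i^2/4$. The vectors $w(\xi)=\frac12(\xi_1^2,\dots,\xi_d^2)$ fill a regular simplex, so for every $\tau$
$$\kappa=\frac{d-1}{4d},\qquad\kappa_0=\frac14 .$$

We now construct the smoother. Write the center of the smallest ball as $w^*=(\sqrt{\lambda(\alpha)}\,z_\alpha)_{\alpha\neq0}$. It lies in the convex hull of the $w(\xi)$, and $q_{-\alpha}=q_\alpha$, so $z_{-\alpha}=z_\alpha$. In the model, $z_{\pi\mathbf e_i}=1/(4d)$ and the other $z_\alpha$ vanish.

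Fix a large constant $b\ge1$, independent of $k$, and set
$$t=k-(d+8)\sqrt k\log k,\qquad\chi=e^{-bk\lambda},\qquad\mathcal C=\chi\cos(t\sqrt\lambda),\qquad\mathcal S=\chi\,\frac{\sin(t\sqrt\lambda)}{t\sqrt\lambda}.$$
Define
$$\mu_0^\circ=\frac{1-\mathcal C}{\lambda},\qquad\mu_\alpha^\circ=p(\theta+\alpha)\,\frac{\mathcal S-\mathcal C}{\lambda}-z_\alpha\mathcal S\quad(\alpha\ne0).\tag{3.1}$$
The smoother is given by (2.1), where $\mu_\alpha$ is the Fourier series of $\mu_\alpha^\circ$ truncated to $|x|_K\le k$. It is real because $\mu_{-\alpha}^\circ(-\theta)=\mu_\alpha^\circ(\theta)$ is real.

In effect, the smoother runs a slightly damped wave equation up to time $t$. The displacement $\mathcal C$ is passed to the coarse grid. The velocity determines the part of the error that the coarse grid cannot represent. Conservation of wave energy,
$$\mathcal C^2+t^2\lambda\,\mathcal S^2=\chi^2,$$
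then yields the hypothesis of Lemma 2.1(b), which is why the V-cycle loses nothing at leading order. Finite propagation speed makes the truncation harmless. The use of finite speed to localize functions of a Laplacian is classical [7]; see [2] for lattices.

### 3.3. Nonsymmetric cycles and other transfer operators

The experiments in [12] use rediscretized coarse operators and include cycles without post-smoothing. The order $k^{-2}$ cannot be improved there either, even if the transfer operators are optimized as well.

**Theorem 3.3.** *Let $A=A^{(0)}$, $d\ge2$ and $m=2$. Let $A_c$ be the rediscretized coarse operator or the Galerkin operator of $d$-linear interpolation. Let $M_1,M_2$ be periodic smoothers, and let $P'$ and $R'$ be an interpolation and a restriction with constant stencils, all of radius at most $k$, where $k\ge1$. Then the symbol $\widetilde E(\theta)$ of*
$$E=(I-M_2A)(I-P'A_c^{-1}R'A)(I-M_1A)$$
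*on $\operatorname{span}\{\varphi_{\theta+\alpha}:\alpha\in\Gamma\}$ satisfies*
$$\sup_{\theta\in T^L\setminus\{0\}}\varrho(\widetilde E(\theta))\ge c_d\,k^{-2},$$
*where $c_d>0$ depends only on $d$.*

*Proof.* Call the supremum $\rho$; we may assume $\rho\le1$. By (2.2), the symbol of $A_c$ is a multiple of $\ell(\theta)=\lambda_\tau(2\theta)/4$, with $\tau=0$ or $\tau=1/8$. We have
$$I-E=\big[M_1+M_2-M_2AM_1+(I-M_2A)P'A_c^{-1}R'(I-AM_1)\big]A .$$
The symbol of the bracket has the form $N+uv^T/\ell$. The entries of the matrix $N$ and of the vectors $u,v$ are trigonometric polynomials of degree $O(k)$. Since $\det(N+uv^T/\ell)=\det N+v^T\operatorname{adj}(N)u/\ell$, we obtain
$$\det(I-\widetilde E)=Q\lambda_0/\ell$$
with a trigonometric polynomial $Q$ of degree $O(k)$.

The spectrum of $\widetilde E(\theta)$ is $\pi\mathbb Z^d$-periodic. Hence $|\det(I-\widetilde E)-1|\le(1+\rho)^{2^d}-1\le C\rho$ wherever $\ell\neq0$. For a unit vector $\xi$ we have $\ell(s\xi)\le s^2$. Therefore
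$$F_\xi(s)=s^{-2}(Q\lambda_0-\ell)(s\xi)$$
is entire of type $O(k)$ and is bounded by $C\rho$ on $\mathbb R$. Its value at zero gives $|Q(0)-1|\le C\rho$.

Let $Q_2$ be the quadratic Taylor term of $Q$. Expanding $F_\xi$ and applying Bernstein's inequality twice gives
$$\Big|Q_2(\xi)+4\tau+\Big(\frac13-4\tau-\frac{Q(0)}{12}\Big)\sum_i\xi_i^4\Big|=\tfrac12|F_\xi''(0)|\le Ck^2\rho .$$
Add the expression inside the absolute value at $\xi=\mathbf e_1,\mathbf e_2$, and subtract it at $\xi=(\mathbf e_1\pm\mathbf e_2)/\sqrt2$. This cancels $Q_2(\xi)+4\tau$ and turns $\sum_i\xi_i^4$ into $1$. Using the bound on $Q(0)$, we get $|\frac14-4\tau|\le Ck^2\rho$. The left side equals $\frac14$ for both values of $\tau$. ∎

Chebyshev smoothers already have smoothing factors that decay exponentially in $k$. For wide stencils, therefore, the optimal smoothing factor does not predict the optimal convergence factor with these coarse operators.

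## 4. Comparison with known smoothers

All comparisons below are analytical.

### 4.1. Example 1: the standard Laplacian

Table 1 follows from Theorem 3.2 and Propositions 4.1 and A.3.

**Table 1.** Optimal LFA factor $\rho$ of the symmetric Galerkin two-grid cycle for $A^{(0)}$ with $d$-linear interpolation and radius $k$.

| Smoother class | Lower bound for every $k$ | $k^2\rho$ as $k\to\infty$ |
|---|---|---|
| polynomial in $A$ | $d/(2k+2d+3)^2$ | at least $d/4$ |
| constant stencil | $1/(2k+3)^2$ | $1/4$ |
| periodic | $(d-1)/(d(2k+3)^2)$ | $(d-1)/(4d)$ |

At equal radius, the asymptotic gain over every polynomial smoother is at least $4$ in 2D and $9/2$ in 3D.

Since $A^{(0)}\ge A^{(1/8)}$, rediscretization can only increase $\langle Eu,u\rangle_A$ for a symmetric two-grid cycle. The lower bounds thus apply to the setting of [12]. Their factor $0.070$ for two 9-point steps cannot be brought below $0.04$ by any constant 9-point stencil in a symmetric cycle.

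A gain remains if one counts matrix-vector products instead of stencil radius.

**Proposition 4.1.** *Consider $A^{(0)}$ on periodic grids, with $d$-linear interpolation and symmetric Galerkin cycles.*

*(i) If $G=g(A)$ with $g$ real, $\deg g\le n$ and $g(0)=1$, the two-grid LFA factor $\rho$ is at least $d/(2n+2d+1)^2$.*

*(ii) For large $n$ there are smoothers with V-cycle factor at most $(d-1)/(4n^2)$. Each application costs $n+O(\sqrt{n\log n})$ products with the level matrix, $O(n)$ vector updates, and a bounded number of fixed stencil operations.*

*Proof.* (i) In (A.3) below we have $1+4\nu_{\pi\mathbf e_j}=g(\lambda)$, so $\lambda g(\lambda)^2/4\le\rho$ on $[0,4]$. Modes with $\theta_1=\pi$ satisfy $P^TA\varphi_\theta=0$, so $g^2\le\rho$ on $[4,4d]$.

Put $\tilde g(\lambda)=g(\lambda)(1-\lambda/(4d))^d$. Since $xe^{-2x}\le1$, we have $\lambda\tilde g^2/4\le\rho$ on $[0,4d]$. The trigonometric polynomial $\sin\vartheta\;\tilde g(4d\sin^2\vartheta)$ has degree at most $2n+2d+1$, is bounded by $\sqrt{\rho/d}$, and has derivative $1$ at zero. Bernstein's inequality gives (i).

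(ii) On each level write $\lambda=4d\sin^2\vartheta$. In (3.1) take
$$t=\frac n{\sqrt d},\qquad\chi=e^{-bn\lambda},\qquad\mathcal C=\chi\cos2n\vartheta,\qquad\mathcal S=\chi\,\frac{\sin2n\vartheta}{2n\tan\vartheta}.$$
The factors multiplying $\chi$ are polynomials of degree $n$ in $\lambda$. They are bounded by $1$ on $[0,4d]$ and equal $1$ at zero. Markov's inequality gives $|\mu_\alpha^\circ|\le Cn^2$, and clearly $\mathcal C^2+t^2\lambda\mathcal S^2\le\chi^2$.

On an interval $[0,O(n)]$, the function $e^{-x}$ can be approximated within $n^{-7}$ by a polynomial of degree $O(\sqrt{n\log n})$ [20]. Insert this approximation in $\chi=1-\lambda\int_0^{bn}e^{-s\lambda}\,ds$. The symbols (3.1) change by $O(n^{-6})$. Proposition B.2, with $k=n$, and Lemma 2.1 give the factor $\kappa/t^2=(d-1)/(4n^2)$.

The resulting smoother applies the two polynomials $(1-\mathcal C)/\lambda$ and $(1-\mathcal S)/\lambda$ to the same residual, so one sequence of products with $A$ suffices. Its transpose has the same cost by Horner's rule. ∎

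### 4.2. Example 2: aggressive coarsening

Take $A^{(0)}$ with $d$-linear interpolation and coarsening ratio $m$. Only the shifts $\alpha=(2\pi j/m)\mathbf e_i$, $1\le j<m$, contribute, and they give $w_\alpha=\xi_i^2/(2\sin(\pi j/m))$. Since $\sum_{j=1}^{m-1}\csc^2(\pi j/m)=(m^2-1)/3$,
$$\kappa_0=\frac{m^2-1}{12},\qquad\kappa=\frac{d-1}{d}\cdot\frac{m^2-1}{12}.$$

### 4.3. Example 3: linear finite elements

On the uniform mesh of right isosceles triangles, $A$ is the 5-point stencil on every level, and $p=\cos\frac{\theta_1}2\cos\frac{\theta_2}2\cos\frac{\theta_1+\theta_2}2$. For $\xi=(\cos\vartheta,\sin\vartheta)$,
$$w=\tfrac14(1,1,0)+\tfrac14(1,-1,0)\cos2\vartheta+\tfrac14(1,1,-\sqrt2)\sin2\vartheta .$$
This is an ellipse with $\kappa=1/4$ and $\kappa_0=5/8$. In LFA, the optimal V-cycle factor is asymptotically $2/5$ of the best two-grid factor for constant stencils in the same disc.

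## 5. Conclusion

For symmetric Galerkin cycles on the model problem, we have found the leading term of the best convergence factor over all smoothers of radius $k$. A wave-equation smoother attains it in the V-cycle. The result includes Dirichlet conditions and, with a sufficiently fine coarsest grid, smooth variable coefficients.

Our threshold $k_0$ is large and has not been optimized. It would be useful to compute the best periodic smoothers for small $k$, which is a convex problem by Lemma 2.1(a). The sharp constants for rediscretized and nonsymmetric cycles remain open. The obstruction in the proof of Theorem 3.3 vanishes at $\tau=1/16$, so that coarse operator also deserves study.

## Appendix A: proofs of the lower bounds

We first remove nonlinearity, then reduce to periodic smoothers, and finally apply Bernstein's inequality. The first step is a known principle of team decision theory [19, 10], and we include its short proof.

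**Lemma A.1.** *On a fixed Dirichlet grid, every Borel map $\Phi$ of radius $k$ satisfies $\sigma(\Phi)\ge\inf_M\sigma(M)$, where $M$ runs over matrices of radius $k$.*

*Proof.* Assume $\sigma(\Phi)<\infty$. Consider the compact convex set of covariance matrices $\Sigma$ with range in $\ker(P^TA)$ and $\operatorname{tr}(A\Sigma)=1$. If $e$ is a centered Gaussian vector with such a covariance, then $\mathbb E\|e-\Phi(Ae)\|_A^2\le\sigma(\Phi)$.

Let $\mathsf Q$ be the orthogonal projection in $L^2$ onto the span of the components of $e$. An element of this span that is orthogonal to all $(Ae)(y)$ with $|y-x|_\infty\le k$ is independent of them. It is centered, so it is also orthogonal to $\Phi(Ae)(x)$. Hence $\mathsf Q\Phi(Ae)=MAe$ for some matrix $M$ of radius $k$.

Applying $\mathsf Q$ to each component of $A^{1/2}(e-\Phi(Ae))$ gives $\mathbb E\|e-MAe\|_A^2\le\sigma(\Phi)$. This expectation is convex in $M$ and linear in $\Sigma$, and its maximum over $\Sigma$ is $\sigma(M)$. The minimax theorem [22] completes the proof. ∎

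**Lemma A.2.** *In the setting of Theorem 3.1, suppose that $\sigma(M_h)\le\rho<1$ for matrices of radius $k$ along a sequence $h\to0$. Then there is a periodic $M$ of radius $k$ such that $\sigma(M)\le\rho$ for $A^{(0)}$ on every periodic grid.*

*Proof.* Let $P^Tr=0$ and $e=A_h^{-1}r$. For every $v$ we have $\|e\|_{A_h}^2\ge2\langle r,v\rangle-\|v\|_{A_h}^2$. The hypothesis therefore gives, with $A=A_h$ and $M=M_h$,
$$(1-\rho)\big(2\langle r,v\rangle-\|v\|_A^2\big)\le2\langle r,Mr\rangle-\|Mr\|_A^2 .\tag{A.1}$$
Move the origin to the center of $\Omega$, which is a coarse point. Rescale $A_h$ so that its entries converge to those of $A^{(0)}$ on $\mathbb Z^d$, and rescale $M_h$ inversely.

Let $\mathcal R$ be the space of finitely supported $r$ on $\mathbb Z^d$ with $P^Tr=0$. For fixed $r\in\mathcal R$, the vector $M_hr$ is supported in the $k$-neighborhood of $\operatorname{supp}r$. The matrix $A^{(0)}$ is positive definite on functions supported in this finite set. Thus (A.1) with $v=0$ bounds $M_hr$ uniformly. Since $\mathcal R$ has a countable basis, along a subsequence $M_hr$ converges for every $r\in\mathcal R$.

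Let $\mathcal K$ be the set of linear maps $M$ on $\mathcal R$ that enlarge supports by at most $k$ and satisfy (A.1), with $A=A^{(0)}$, for all finitely supported $v$. We have just shown that $\mathcal K$ is nonempty. It is convex, and the same bound makes it compact under pointwise convergence. Conjugations by translations in $2\mathbb Z^d$ are commuting continuous affine maps of $\mathcal K$. By the Markov–Kakutani theorem they have a common fixed point $M$.

The functional $r\mapsto(Mr)(x)$ vanishes when $r$ vanishes on the box of radius $k$ about $x$. It is therefore represented by a matrix row supported in that box. Choosing rows on one period cell and translating them represents $M$ by a periodic matrix of radius $k$.

Finally, let $e$ be a periodic function with $P^TA^{(0)}e=0$, and let $\Lambda$ be a large cube. Let $Z$ extend coarse-grid functions by zero, so that $P^TZ=I$. Apply (A.1) to
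$$r=(I-ZP^T)(1_\Lambda A^{(0)}e)\in\mathcal R,\qquad v=1_\Lambda e .$$
The term containing $Z$ is bounded and supported near $\partial\Lambda$. Divide by $|\Lambda|$ and let $\Lambda$ grow. The result is $(1-\rho)\|e\|_A^2\le\|e\|_A^2-\|e-MAe\|_A^2$, as required. ∎

**Proposition A.3.** *Assume (H1) and (H2). Let $M$ be periodic, with $\sigma(M)\le\rho$ on every periodic grid.*

*(a) If the stencil of $M$ lies in $\{|x|_K\le k\}$, then $\rho\ge\kappa/(k+C)^2$, with $C$ independent of $k$ and $M$. For a constant stencil, $\kappa$ can be replaced by $\kappa_0$.*

*(b) If $A=A^{(0)}$, $m=2$, $P$ is $d$-linear and $M$ has radius $k$, then $\rho\ge(d-1)/(d(2k+3)^2)$. For a constant stencil, $\rho\ge1/(2k+3)^2$.*

*Proof.* With $\mu_\alpha$ as in (2.1), define for $\alpha\ne0$
$$\nu_\alpha(\theta)=p(\theta)\mu_{-\alpha}(\theta+\alpha)-p(\theta+\alpha)\mu_0(\theta),\qquad f_\alpha(\theta)=p(\theta+\alpha)+\lambda(\theta)\nu_\alpha(\theta).$$
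Put
$$\mathcal H=\sum_{\alpha\ne0}\lambda(\theta+\alpha)|f_\alpha|^2,\qquad\lambda_c=\sum_{\alpha\in\Gamma}\lambda(\theta+\alpha)p(\theta+\alpha)^2 .$$

For $\theta\in2\pi\mathbb Q^d$ outside $\Gamma$ and complex numbers $c_\alpha$, take
$$r=\sum_{\alpha\ne0}c_\alpha\big(p(\theta)\varphi_{\theta+\alpha}-p(\theta+\alpha)\varphi_\theta\big),\qquad e=A^{-1}r .$$
Then $P^Tr=0$. Complex test vectors are allowed because all the operators are real. By the Cauchy–Schwarz inequality,
$$\|e\|_A^2=p(\theta)^2\sum_{\alpha\neq0}\frac{|c_\alpha|^2}{\lambda(\theta+\alpha)}+\frac{\big|\sum_{\alpha\neq0} c_\alpha p(\theta+\alpha)\big|^2}{\lambda(\theta)}\le\frac{\lambda_c}{\lambda(\theta)}\sum_{\alpha\neq0}\frac{|c_\alpha|^2}{\lambda(\theta+\alpha)} .$$
The coefficient of $\varphi_\theta$ in $e-Mr$ is $-\sum c_\alpha f_\alpha/\lambda(\theta)$. Hence $\|e-Mr\|_A^2\ge|\sum c_\alpha f_\alpha|^2/\lambda(\theta)$. Choose $c_\alpha=\lambda(\theta+\alpha)\overline{f_\alpha}$. By continuity we obtain
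$$0\le\mathcal H(\theta)\le\rho\,\lambda_c(\theta)\qquad\text{for all }\theta\in\mathbb R^d .\tag{A.2}$$

Let $w^\circ=(-\sqrt{\lambda(\alpha)}\,\nu_\alpha(0))_{\alpha\neq0}$. For $\xi^TK\xi=1$,
$$\mathcal H(s\xi)=s^4|w(\xi)-w^\circ|^2+O(s^5).$$
The vector $w^\circ$ does not depend on $\xi$, and it vanishes for a constant stencil. It may be complex, but replacing it by its real part only decreases the distances $|w(\xi)-w^\circ|$.

(a) There is a constant $\beta>0$, depending only on $A$ and $P$, with $\lambda_c(s\xi)\le s^2(1+\beta^2s^2/3)$ for all real $s$. Since $(\sin x/x)^2\le(1+x^2/3)^{-1}$, the function
$$F(s)=\frac{\mathcal H(s\xi)}{s^2}\Big(\frac{\sin\beta s}{\beta s}\Big)^2$$
satisfies $0\le F\le\rho$. Because $|\xi\cdot x|\le|x|_K$, it is entire of type at most $2(k+C)$. Also $F''(0)=2|w(\xi)-w^\circ|^2$. Thus (2.3) gives $|w(\xi)-w^\circ|^2\le\rho(k+C)^2$. Taking the maximum over $\xi$ proves (a).

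(b) Let $\theta=s\mathbf e_j$. Then $\lambda=4\sin^2(s/2)$, $p(\theta)=\cos^2(s/2)$ and $p(\theta+\pi\mathbf e_j)=\sin^2(s/2)$. All other $p(\theta+\alpha)$ vanish. Hence $\lambda_c=\sin^2s$, and
$$\frac{\mathcal H}{\lambda_c}=\sin^2\frac s2\;|1+4\nu_{\pi\mathbf e_j}|^2+\sin^2s\sum_{\alpha\ne0,\,\pi\mathbf e_j}\lambda(\theta+\alpha)\,|\mu_{-\alpha}(\theta+\alpha)|^2 .\tag{A.3}$$
This is a trigonometric polynomial in $s$ of degree at most $2k+3$. By (A.2) its values lie in $[0,\rho]$, so (2.3) gives
$$4|w(\mathbf e_j)-w^\circ|^2\le(2k+3)^2\rho .$$
The vectors $2w(\mathbf e_j)$ are orthonormal. The mean over $j$ of the left side is therefore at least $1-1/d$, and it equals $1$ if $w^\circ=0$. ∎

*Proof of Theorem 3.1(i) and of the lower bounds in Theorem 3.2.* Suppose that
$$\liminf_{h\to0}\sigma(\Phi_h)<\rho<\frac{d-1}{d(2k+3)^2}.$$
Lemmas A.1 and A.2 produce a periodic smoother that contradicts Proposition A.3(b). The bound on $\varrho(E_h)$ follows from Lemma 2.1(a), since $M^T$ has the same radius as $M$. In the same way, Lemma 2.1(a) and Proposition A.3(a) give the lower bounds in Theorem 3.2. ∎

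## Appendix B: proofs of the upper bounds

We assume (H1), (H2) and $\kappa>0$, and take $k$ so large that $t>0$. Constants are independent of $k$ and of the grid unless indicated. For the family $A^{(\tau)}$ they are also uniform in $\tau$, since the stencils are uniformly bounded, $\lambda_\tau\ge3^{1-d}\lambda_0$, and $K$, $\kappa$, $z_\alpha$ do not depend on $\tau$.

**Lemma B.1.** *If $b$ is sufficiently large, then $|\mu_\alpha^\circ|\le Ck^2$ and $|\mu_\alpha-\mu_\alpha^\circ|\le Ck^{-6}$ on $\mathbb R^d$. The same bounds hold for $(1-\mathcal S)/\lambda$ and its truncation.*

*Proof.* Let $\zeta=\theta+i\eta\xi$, where $\theta\in[-\pi,\pi]^d$, $\xi^TK\xi=1$ and $0\le\eta\le k^{-1/2}$. We have
$$|\zeta^TK\zeta|-\operatorname{Re}(\zeta^TK\zeta)\le2\eta^2,\qquad|\lambda(\zeta)-\zeta^TK\zeta|\le C|\zeta|^4 .$$
Since $2(\operatorname{Im}\sqrt\lambda)^2=|\lambda|-\operatorname{Re}\lambda$, it follows that
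$$|\operatorname{Im}\sqrt{\lambda(\zeta)}|\le\eta+C_1(|\theta|^2+\eta^2).$$
Because the stencil is real and even, $\operatorname{Re}\lambda(\zeta)\ge\lambda(\theta)-C\eta^2\ge c_1|\theta|^2-C\eta^2$. If $b\ge C_1/c_1$, then for $0\le s\le t$,
$$|\chi\cos(s\sqrt\lambda)|\le\exp\big(t\eta+C_1k(|\theta|^2+\eta^2)-bk(c_1|\theta|^2-C\eta^2)\big)\le Ce^{t\eta}.$$

Put $g_s=(1-\chi\cos(s\sqrt\lambda))/\lambda$, which is an entire function of $\lambda$. Then $|g_s|\le Ck^2e^{t\eta}$ at $\zeta$. For $|\lambda|\ge k^{-2}$ this follows from the last display. For $|\lambda|\le k^{-2}$ it follows from the maximum principle on that disc.

Let $\bar g=t^{-1}\int_0^tg_s\,ds=(1-\mathcal S)/\lambda$. Then
$$\mu_0^\circ=g_t,\qquad\mu_\alpha^\circ=p(\cdot+\alpha)(g_t-\bar g)-z_\alpha(1-\lambda\bar g).$$
All these functions are entire and periodic, and are bounded by $Ck^2e^{t\eta}$ at $\zeta$. Taking $\eta=0$ gives the first claim.

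For the second claim, take $\eta=k^{-1/2}$ and shift the integral for the Fourier coefficient at $x$ in the direction $\xi=-K^{-1}x/|x|_K$. That coefficient is at most $Ck^2e^{(t-|x|_K)\eta}$. Since $e^{(t-k)\eta}=k^{-d-8}$, the discarded coefficients sum to at most
$$Ck^{-d-6}\sum_{|x|_K>k}e^{-(|x|_K-k)\eta}\le Ck^{-6}.\qquad∎$$

The next proposition is stated so that it covers both Section 3.2 and Proposition 4.1(ii).

**Proposition B.2.** *Let $0<t\le k$ and $\chi=e^{-bk\lambda}$, with $b$ fixed and sufficiently large. Let $\mathcal C,\mathcal S$ be real functions of $\lambda$ such that*
$$|\mathcal C|,|\mathcal S|\le\chi,\qquad\mathcal C^2+t^2\lambda\mathcal S^2\le\chi^2 .$$
*Suppose that the symbols (3.1) are $O(k^2)$, and that the symbols of $M$ differ from them by $O(k^{-6})$. Then, for large $k$ and $\gamma=\kappa/t^2$, we have $\mathcal F_M\le0$ on every periodic grid.*

*Proof.* By (H1) and (H2), $|1-p(\theta)|\le C\lambda(\theta)$ and $|p(\theta+\alpha)|\le C\lambda(\theta)$ for $\alpha\ne0$. Also, $\lambda$ is bounded away from zero on the high frequencies. Approximating $u=\sum\hat u(\theta)\varphi_\theta$ by $P\sum_{\theta\in T^L}\hat u(\theta)\varphi_{m\theta}$ therefore gives
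$$\|\Pi u\|_A\le C\|Au\| .\tag{B.1}$$

Define $M^\flat$ by the untruncated symbols (3.1), with $\mathcal C$ and $\mathcal S$ replaced by zero on the high frequencies. Since $\chi$ is exponentially small there,
$$\|M^\flat\|\le Ck^2,\qquad\|M-M^\flat\|\le Ck^{-6}.\tag{B.2}$$
The operator $G^\flat=I-M^\flat A$ annihilates the high modes. For $\theta\in T^L$,
$$G^\flat\varphi_\theta=\mathcal C\varphi_\theta+\sum_{\alpha\ne0}\big[p(\theta+\alpha)(\mathcal C-\mathcal S)+z_\alpha\lambda\mathcal S\big]\varphi_{\theta+\alpha}.$$
Subtracting a coarse-grid function gives
$$R_\theta:=G^\flat\varphi_\theta-\mathcal C\,P\varphi_{m\theta}=\mathcal C(1-p(\theta))\varphi_\theta-\mathcal S\sum_{\alpha\ne0}\big(p(\theta+\alpha)-z_\alpha\lambda\big)\varphi_{\theta+\alpha}.$$

The trigonometric polynomial
$$W(\theta)=\sum_{\alpha\ne0}\lambda(\theta+\alpha)\big(p(\theta+\alpha)-z_\alpha\lambda(\theta)\big)^2$$
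is even. Hence $W(s\xi)=s^4|w(\xi)-w^*|^2+O(s^6)$, and so $W\le\kappa\lambda^2+C\lambda^3$. It follows that
$$\|G^\flat\varphi_\theta\|_A^2\le\lambda\mathcal C^2+C\lambda^2\chi^2,\qquad\|R_\theta\|_A^2\le\kappa\lambda^2\mathcal S^2+C\lambda^3\chi^2 .$$
Using $\mathcal C^2+t^2\lambda\mathcal S^2\le\chi^2$, we obtain
$$\|G^\flat\varphi_\theta\|_A^2+\gamma^{-1}\|R_\theta\|_A^2\le\lambda\chi^2\big(1+C_2\lambda+C_2k^2\lambda^2\big),$$
where $C_2$ is independent of $b$.

Take $b\ge\max(2,C_2)$. The last factor is then at most $e^{bk\lambda}$. So the right side is at most $\lambda e^{-\lambda}\le\lambda-c_0\lambda^2$ for some $c_0>0$, since $\lambda$ is bounded. The high modes contribute zero, which obeys the same bound.

Harmonic spaces of distinct low frequencies are $A$-orthogonal, and $\|\Pi G^\flat u\|_A\le\|\sum_{\theta\in T^L}\hat u(\theta)R_\theta\|_A$. Summing over the modes gives
$$\mathcal F_{M^\flat}(u)\le-c_0\|Au\|^2 .$$

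Finally, with $r=Au$,
$$\mathcal F_M(u)=-2\operatorname{Re}\langle Mr,r\rangle+\|Mr\|_A^2+\gamma^{-1}\|\Pi u-\Pi Mr\|_A^2 .$$
By (B.1), (B.2) and $\gamma^{-1}\le Ck^2$, we have $|\mathcal F_M(u)-\mathcal F_{M^\flat}(u)|\le Ck^{-2}\|r\|^2$. For large $k$ this is at most $c_0\|r\|^2$. ∎

*Proof of the upper bounds in Theorem 3.2.* Lemma B.1, Proposition B.2 and Lemma 2.1(b) give the factor
$$\kappa/t^2=\kappa k^{-2}\big(1+O(k^{-1/2}\log k)\big)$$
for the two-grid cycle. They give the same factor for the V-cycle when all level matrices are multiples of $A$.

For constant stencils, use the truncation of $(1-\mathcal S)/\lambda$. Then $G^\flat\varphi_\theta=\mathcal S\varphi_\theta$ on $T^L$. The estimate for $W$, with all $z_\alpha=0$, gives for large $b$
$$\|\mathcal S(\varphi_\theta-P\varphi_{m\theta})\|_A^2\le\kappa_0\lambda^2\mathcal S^2(1+C\lambda)\le\kappa_0t^{-2}\lambda\chi^2(1+C\lambda)\le\kappa_0t^{-2}\lambda .$$
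By Lemma B.1, $\|\Pi G\|_A\le\sqrt{\kappa_0}/t+Ck^{-6}$. ∎

*Proof of Theorem 3.1(ii) for constant $a$.* By (2.2), after scaling, the matrix on a level of mesh size $H$ is a Dirichlet matrix $\bar A=A^{(\tau)}$. Identify Dirichlet grid functions with functions of period $2/H$ that are odd in each variable.

The periodic operators $A^{(\tau)}$ and $P$ commute with the coordinate reflections, and on odd functions they reduce to the Dirichlet operators. In particular, an odd function has an odd best coarse approximation. The smoother also commutes with the reflections, because each $\mu_\alpha$ is even in each variable and $\alpha\in\{0,\pi\}^d$.

Let $\bar M$ be the restriction of the smoother to odd functions. No mirror image of a grid point $y$ is closer to a grid point $x$ than $y$ itself, so $\bar M$ still has radius $k$. Thus $\mathcal F_{\bar M}\le0$ and (B.1) hold on every Dirichlet level, with $\gamma=(d-1)/(4dt^2)$. Lemma 2.1(b) completes the proof. ∎

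For variable $a$, scale the level matrix $A$ by the factor that gives $\bar A$ when $a=1$. Let $B$ be the diagonal matrix with entries $\beta_x=a(Hx)^{-1/2}$, and use the smoother
$$M=B\bar MB .$$

**Lemma B.3.** *This smoother satisfies $\mathcal F_M(u)\le C_kH\|u\|_A^2$, where $C_k$ depends only on $k$, $a$ and $d$.*

*Proof.* Let $\nabla v$ denote the unscaled differences of $v$ along grid edges, with zero boundary values. The norms $\|\nabla v\|$, $\|v\|_{\bar A}$ and $\|v\|_A$ are uniformly equivalent. Poincaré's inequality reads $H\|v\|\le C\|\nabla v\|$. It implies that $B$ and $B^{-1}$ are uniformly bounded in these norms.

We first prove two commutator estimates. Put $\hat A=BAB$, and let $B_c$ be the coarse-grid version of $B$. We claim that
$$\|(\hat A-\bar A)v\|\le CH\|v\|_{\bar A},\qquad\|BPv_c-PB_cv_c\|\le CH\|Pv_c\|_{\bar A}.\tag{B.3}$$

The entry $A_{xy}$ is the scaled finest-grid energy product of two $d$-linear hat functions. Hence $A_{xy}=a(Hx)\bar A_{xy}+O(H)$. When boundary nodes $y$ are included, the rows of both matrices sum to zero. Therefore $\|Au-B^{-2}\bar Au\|\le CH\|\nabla u\|$. Next,
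$$(\bar ABv-B\bar Av)(x)=\sum_y\bar A_{xy}(\beta_y-\beta_x)\big(v(y)-v(x)\big)+v(x)\sum_y\bar A_{xy}(\beta_y-\beta_x).$$
The last sum is $O(H^2)$, because the stencil is even and $a\in C^2$. With Poincaré's inequality, these facts give the first estimate in (B.3).

For the second estimate, write
$$(BPv_c-PB_cv_c)(x)=\sum_yP_{xy}(\beta_x-\beta_{2y})v_c(y).$$
The coefficients are $O(H)$. Their sum, with boundary nodes included, is $O(H^2)$, because $P$ reproduces linear functions. The norm is thus at most $C(H\|\nabla v_c\|+H^2\|v_c\|)$, which proves (B.3).

Now write $u=Bv$ and $\bar G=I-\bar M\bar A$. Then
$$Gu=B\bar Gv-B\bar M(\hat A-\bar A)v .$$
By (B.3), which also gives $\|\hat A-\bar A\|\le CH$,
$$\begin{aligned}\|Gu\|_A^2-\|u\|_A^2&=-2\langle\bar M\hat Av,\hat Av\rangle+\langle\hat A\bar M\hat Av,\bar M\hat Av\rangle\\&\le\|\bar Gv\|_{\bar A}^2-\|v\|_{\bar A}^2+C_kH\|v\|_{\bar A}^2 .\end{aligned}\tag{B.4}$$

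Decompose $\bar Gv=Pv_c+e$, where $e=\bar\Pi\bar Gv$ and $\bar\Pi$ is the projection for $\bar A$. Both terms have $\bar A$-norm at most $\|v\|_{\bar A}$, since $\mathcal F_{\bar M}\le0$. By (B.1),
$$\|e\|^2=\langle e,\bar\Pi\bar A^{-1}e\rangle_{\bar A}\le C\|e\|_{\bar A}\|e\| .$$
Together with (B.3), this gives $\|Be\|_A^2=\langle\hat Ae,e\rangle\le(1+CH)\|e\|_{\bar A}^2$. Using (B.3) once more,
$$\|\Pi Gu\|_A\le\|Gu-PB_cv_c\|_A\le\|e\|_{\bar A}+C_kH\|v\|_{\bar A}.\tag{B.5}$$
Estimates (B.4) and (B.5) yield
$$\mathcal F_M(u)\le\mathcal F_{\bar M}(v)+C_kH\|v\|_{\bar A}^2\le C_kH\|u\|_A^2 .\qquad∎$$

*Proof of Theorem 3.1(ii) for variable $a$.* Let $h_0$ be the coarsest mesh size. The mesh sizes of the other levels sum to at most $h_0$. If $h_0\le h_*:=1/(kC_k)$ and $k$ is large, Lemmas B.3 and 2.1(b) give
$$\varrho(E_h)\le\gamma e^{C_kh_0}\le\frac{d-1}{4d\,t^2}\,e^{1/k}\le\frac{d-1}{4d\,k^2}\Big(1+\frac{C\log k}{\sqrt k}\Big).\qquad∎$$
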